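# Half the Bits: A Sharp Precision Threshold for Ground-State Amplitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural quantum states can be evaluated much faster in low-precision arithmetic, which raises the question of how many bits each amplitude must carry. We answer this question in the worst case, for all classical algorithms. Suppose that every ground-state amplitude is available, correctly rounded to $b$ bits. Variational Monte Carlo then gives about $2b$ bits of the ground-state energy. We prove that each further bit is exponentially expensive: for sparse Hamiltonians of unit norm, accuracy $\eta$ costs $\exp(\Theta(2^{-b}/\sqrt\eta))$ queries, up to a polynomial factor. For explicit two-dimensional spin systems, passing the same threshold is BQP-hard, even when every amplitude rounds to one. The construction also disproves a conjecture of Jiang on strong guided states, unless QCMA = MA. Finally, the threshold depends on the rounding mode. If every amplitude is rounded once, stochastically, to a single significant bit, then the ground-state energy of any sparse Hamiltonian can be computed to inverse-polynomial accuracy in polynomial time.

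## I. Introduction

Neural quantum states (NQS) describe a many-body wavefunction by a program that returns one amplitude at a time [1]. Variational Monte Carlo (VMC) calls this program a very large number of times, so the floating-point format has a direct effect on the cost of a simulation. Solinas, Valenti, Bou-Rabee and Wiersema [2] found that the sampling step tolerates half precision. They bounded the resulting bias for the Metropolis–Hastings algorithm and specialized the bound to Gaussian rounding errors. They also observed that computing local energies in half precision can destabilize the optimization.

Such findings concern particular algorithms. They do not say whether the missing bits are needed. A better algorithm might reconstruct them, because the Hamiltonian is known exactly and determines its ground state. There is some reason to expect this. With exact amplitudes, a single local energy equals the ground-state energy. With rounded amplitudes, all signs are still exact, and signs are usually regarded as the hard part of the problem. For Hamiltonians without a sign problem, even very crude amplitudes allow the energy to be verified to high accuracy [3].

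We show that in general the missing bits cannot be reconstructed efficiently, and we determine their cost. We also show that independent unbiased errors, including the Gaussian model of Ref. [2], can be removed from the energy in polynomial time.

### A. Our Contribution

1. We prove upper and lower bounds, matching up to a constant in the exponent, on the classical cost of computing the energy from correctly rounded amplitudes (Theorem III.1). The amplitudes need half as many bits as the energy. The lower bound is unconditional.

2. We encode any quantum computation in a two-dimensional Hamiltonian whose ground state is nearly uniform in *every* amplitude (Theorem III.2). This gives the same threshold for explicit models. It also shows that the bias of low-precision sampling cannot be reduced by any constant factor unless BPP = BQP, and that Jiang's conjecture [4] fails unless QCMA = MA.

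3. We give a polynomial-time algorithm for the energy when the errors are frozen, independent and unbiased (Theorem IV.1). It needs no spectral gap and no sampler, and it allows a sign problem.

### B. Previous Work

Roundoff in Markov chains is usually treated as a perturbation of a given transition kernel [2, 5]. Our question is closer to the complexity of guided ground-state problems.

When the guiding state is accurate in norm, polynomial filtering gives classical algorithms at coarse accuracy [6]. Our upper bound uses this method, with a polynomial familiar from Lanczos error estimates [7]. At inverse-polynomial accuracy the problem is BQP-hard, even for fidelity close to one [6, 8, 9], and it is QCMA-hard when the guide is a witness [10]. High fidelity, however, allows the guide to miss entirely the configurations that carry the computation. Floating-point rounding is accurate on every configuration, so these results do not apply to it.

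For entrywise information, the known results are positive. Bravyi [3] placed the stoquastic problem in MA when amplitudes are known within polynomial factors. For general Hamiltonians, exact amplitudes permit rapid sampling of gapped ground states [11] and verification in MA [4, 12]. Jiang [4] conjectured that MA verification survives entrywise errors.

Related query lower bounds concern entries of matrix functions [13] and guided problems with sample access only [14]. The problem behind our lower bound resembles extremal Forrelation [15], but we need every intermediate state to have amplitudes of equal modulus. We achieve this with a randomly wired network, in the spirit of welded trees [16], and analyze it by a message recursion as in broadcasting on trees [17].

The lattice construction uses Kitaev's clock [18], weighted history states [19], the layout of Oliveira and Terhal [20], and flattening by random signs [21]. The algorithm of Section IV combines the projected energy estimator of stochastic diagonalization [22] with subspace diagonalization, as in Ref. [23].

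## II. Variational Monte Carlo with Rounded Amplitudes

Let $\mathcal X=\{0,1\}^N$. Let $H$ be a real symmetric matrix indexed by $\mathcal X$, with lowest eigenvalue $E_0$ and an unnormalized real ground state $\psi$. The complex case reduces to this one by storing real and imaginary parts separately. We call $H$ *$s$-sparse*, with $s\ge2$, if every set

$$\mathcal N(x)=\{x\}\cup\{y:H(x,y)\ne0\}$$

has at most $s$ elements.

A $b$-bit floating-point number is $0$ or $\pm m2^e$, where $m,e$ are integers and $2^{b-1}\le m<2^b$. We ignore overflow and underflow. The unit roundoff is $u=2^{-b}$. For example, $b=8$ for `bf16` and $b=11$ for `f16`. The *correctly rounded* state $\tilde\psi$ is obtained by rounding each $\psi(x)$ to the nearest such number, so that

$$|\tilde\psi(x)-\psi(x)|\le u\,|\psi(x)|\qquad\text{for all }x.$$

Every number at distance less than $u/2$ from $1$ rounds to $1$.

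Write $\pi\propto\psi^2$ and $\tilde\pi\propto\tilde\psi^2$. A *query* returns a row of $H$, a value $\tilde\psi(x)$, or an independent sample from $\tilde\pi$. Since perfect samples are provided, our lower bounds are unrelated to slow mixing. Randomized algorithms must succeed with probability at least $2/3$, and complexity classes are promise classes.

VMC averages the local energy $(H\tilde\psi)(x)/\tilde\psi(x)$ over $x\sim\tilde\pi$. The normalized state $\tilde\psi$ has weight at most $u^2$ outside the ground space. The average therefore lies between $E_0$ and $E_0+2\|H\|u^2$, so $b$-bit amplitudes give about $2b$ bits of the energy.

## III. The Precision Threshold

Our first result determines the cost of going beyond this quadratic estimate. Complete proofs are in Appendices A and B.

**Theorem III.1 (Cost of the missing bits).** *Let $\|H\|\le1$, $b\ge1$, $0<\eta\le1$, and put $D=2^{-b}/\sqrt\eta$. Consider estimating $E_0$ within $\eta$ from a correctly rounded ground state.*

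*(i) For $s$-sparse $H$, a classical algorithm does so with $s^{O(1+D)}\eta^{-2}$ queries. Its running time obeys the same bound up to a factor polynomial in $N$ and the input precision.*

*(ii) There is an absolute constant $c>0$ such that, for all sufficiently large $D$, every classical algorithm needs $2^{cD}$ queries. This holds even if $s=O(1)$, $N=O(D)$, the ground state is unique with gap $\Omega(D^{-2})$, and $\tilde\psi(x)=1$ for every $x$.*

The threshold is thus $b=\frac12\log_2(1/\eta)$. Below it, each bit removed from the format doubles the exponent of the cost.

For the lower bound, we construct a sparse orthogonal network of depth $\Theta(D)$ that maps the all-ones vector to plus or minus itself. All intermediate vectors have entries $\pm1$, yet finding the final sign takes exponentially many queries. We then place the history of this network below the last bit of a uniform ground state.

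### A. Hamiltonians on a Lattice

We next consider Hamiltonians given explicitly. A *lattice Hamiltonian* acts on a square lattice with at most three spins per site. Its terms have norm at most one and act on at most six spins within bounded distance, and each spin belongs to boundedly many terms. Circuits consist of CNOT, NOT and $Z$ gates, and of the rotation with cosine $3/5$ and its inverse. This gate set is universal [24].

**Theorem III.2 (Computation below the last bit).** *There are a polynomial $Q$ and a randomized polynomial-time algorithm with the following properties. The input is a rational $\varepsilon\in(0,1/4]$ and a circuit $V$ with at most $n$ gates on $n$ qubits, where $n$ is sufficiently large. The output consists of a lattice Hamiltonian $H$ on $N\le Q(n)$ spins, a number $\beta\ge1/Q(n)$, and a classical circuit for a balanced function $g:\mathcal X\to\{\pm1\}$. Let $p$ be the probability that $V$ rejects on input $|0^n\rangle$.*

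*(a) The ground state is unique, the gap is at least $1/Q(n)$, and*

$$\tfrac14\beta\varepsilon^2p\le E_0\le\beta\varepsilon^2p .$$

*The value $E_0$ does not depend on the random bits.*

*(b) With probability at least $1-2^{-n}$, the suitably normalized ground state satisfies*

$$\max_{x\in\mathcal X}\bigl|\psi(x)-1-(1-2p)\,\varepsilon\, g(x)\bigr|\le\varepsilon\Bigl(\frac1n+8\sqrt{np(1-p)}\Bigr).\tag{1}$$

The difficulty is the maximum over all $2^N$ configurations. Ordinary perturbation theory controls the Euclidean norm, and converting such a bound loses a factor $2^{N/2}$. We instead encode the circuit with random signs that make any fixed vector nearly flat. Projection steps in the clock ensure that the exact ground state, including all perturbative corrections, consists of encoded vectors that do not depend on those signs.

**Corollary III.3.** *Consider lattice Hamiltonians with a unique ground state and an inverse-polynomial gap, given with their correctly rounded ground states.*

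*(i) Fix $a>0$ and $0<c<1/2$. Let $\|H\|\le1$ and $\eta=N^{-a}$. Estimating $E_0$ within $\eta$ takes classical polynomial time if $b\ge\frac12\log_2(1/\eta)-O(1)$. It is BQP-hard under randomized reductions if $b\le(\frac12-c)\log_2(1/\eta)$.*

*(ii) Fix $b\ge1$ and $0<c<1$. Unless BPP = BQP, no classical polynomial-time algorithm always samples from a distribution $\nu$ with*

$$\|\nu-\pi\|_{\rm TV}\le(1-c)\,\|\tilde\pi-\pi\|_{\rm TV}.$$

*Both hardness statements hold with $\tilde\psi\equiv1$.*

A quantum computer solves the hard instances of part (i) by phase estimation on the uniform superposition.

In part (ii), the hard instances have $\|\tilde\pi-\pi\|_{\rm TV}=\Theta(u)$. The sampling bias is therefore of first order in the rounding error, and it cannot be improved in the worst case. This is consistent with the Gaussian bound of Ref. [2]. Although described there as quadratic, its numerator is $1-e^{\sigma^2}\operatorname{erfc}\sigma=2\sigma/\sqrt\pi+O(\sigma^2)$.

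Following Jiang [4, Definition 1], a normalized state $\phi$ is a *strong guided state* for a normalized $\psi$ if two conditions hold. A polynomial-size classical circuit computes its amplitudes up to a common factor, and $\overline{\phi(x)}\psi(x)\ge|\psi(x)|^2/\mathrm{poly}(N)$ for every $x$. Conjecture 1 of Ref. [4] states that the local Hamiltonian problem is MA-complete if, in yes-instances, some ground state has such a guide.

**Corollary III.4.** *The six-local Hamiltonian problem with strong guided states is QCMA-hard under deterministic reductions. This holds even for product-state guides that match every amplitude within any prescribed inverse-polynomial relative error. Hence Jiang's conjecture implies QCMA = MA.*

## IV. Unbiased Rounding

Stochastic rounding replaces a number by one of its two floating-point neighbors, with probabilities that preserve its mean [25]. Repeatedly rounding the same amplitude would reveal it to any precision. We exclude this by *freezing* the errors, as in the noisy network of Ref. [2]. Each $\tilde\psi(x)$ is drawn once, and all later queries return the same value.

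**Theorem IV.1 (Frozen unbiased errors).** *Let $H$ be $s$-sparse with $\|H\|\le1$, and let $\psi$ be any ground state. Suppose that the values $\tilde\psi(x)$ are independent, that $\mathbb E\tilde\psi(x)=\psi(x)$, and that $\tilde\psi(x)$ lies between $\psi(x)/R$ and $R\psi(x)$, where $R\ge1$. Suppose a configuration $x_0$ with $|\psi(x_0)|\ge2^{-\ell}\max_x|\psi(x)|$ is given. Then a deterministic algorithm, using only rows of $H$ and values of $\tilde\psi$, runs in time*

$$\mathrm{poly}(N,s,\ell,R,1/\eta)$$

*and returns $E_0$ within $\eta$ with probability at least $1-2^{-N}$ over $\tilde\psi$.*

Stochastic rounding with $b=1$ satisfies the hypothesis with $R=2$. One sample from $\tilde\pi$ supplies $x_0$, with $\ell=N+2\log_2R$, except with probability $2^{-N}$. The instances of Theorem III.1(ii) therefore become easy when only the rounding mode is changed.

The algorithm explores configurations of large amplitude. If they are few, it diagonalizes $H$ on them. If they are many, it adds their eigenvalue equations, and the errors average out. The exploration depends on the errors themselves, so we enlarge the explored set in a way that makes the total error a martingale.

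**Corollary IV.2 (Gaussian errors).** *Suppose instead that $\tilde\psi(x)=\psi(x)e^{\delta(x)/2}$, where the $\delta(x)$ are independent centered Gaussians of variance $\sigma^2$. Then $E_0$ can be estimated within $\eta$ in time $e^{O(\sigma^2)}\mathrm{poly}(N,s,\ell,1/\eta)$.*

## V. Conclusion

In the worst case, correctly rounded amplitudes give twice their number of bits in the energy, and further bits have exponential cost. Knowing the signs and the leading digits of all amplitudes does not remove this barrier. Consequently, the high-precision copy of the network kept in mixed-precision VMC cannot in general be replaced by post-processing. Independent Gaussian noise creates no such barrier, so it can be an optimistic model of deterministic rounding.

Our hard Hamiltonians are engineered, and we make no hardness claim for the Ising or Heisenberg models. Extending Theorem III.2 to two-spin interactions would require perturbation gadgets with entrywise error control. Theorem IV.1 has a large polynomial exponent. It also assumes that the final amplitude is unbiased, which stochastic rounding inside a nonlinear network does not by itself guarantee.

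## Appendix A: Weighted History States

Both lower bounds use the following version of the clock construction [18, 19].

Let $\Omega$ be a real unit vector. Let $K_1,\dots,K_L$ be real operators of norm at most one such that every $\Omega_t=K_t\cdots K_1\Omega$ is a unit vector, with $\Omega_0=\Omega$. For positive weights $w_0,\dots,w_L$, set $\Phi=\sum_tw_t|t\rangle\otimes\Omega_t$ and

$$h_t=\frac{w_t^2|t-1\rangle\langle t-1|+w_{t-1}^2|t\rangle\langle t|-w_{t-1}w_t\bigl(|t\rangle\langle t-1|\otimes K_t+\text{h.c.}\bigr)}{w_{t-1}^2+w_t^2}.$$

Let $H_{\rm in}$ satisfy $H_{\rm in}\Phi=0$ and $H_{\rm in}\ge|0\rangle\langle0|\otimes(I-|\Omega\rangle\langle\Omega|)$. Let $P$ be an orthogonal projector. Define

$$\rho=\max_{j\le t}\frac{w_t}{w_j},\qquad\Delta=\frac1{2\rho^2(L+1)^2},\qquad\lambda=\frac\Delta4,$$

$$H_0=H_{\rm in}+\sum_th_t,\qquad H=H_0+\lambda P.$$

**Lemma A.1.** *We have $0\le h_t\le I$. The ground state of $H$ is unique, has gap at least $\Delta/2$, and belongs to every invariant subspace containing $\Phi$. It can be written as $\Phi+\Xi$ with $\Xi\perp\Phi$, and*

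$$\|\Xi\|\le\tfrac12\|P\Phi\|,\qquad\langle\Xi,H_0\Xi\rangle\le2\lambda\|P\Phi\|^2,\qquad\frac{\lambda\|P\Phi\|^2}{2\|\Phi\|^2}\le E_0\le\frac{\lambda\|P\Phi\|^2}{\|\Phi\|^2}.$$

*Proof.* Write $\Psi=\sum_tw_t|t\rangle\otimes\phi_t$ and $c_t=w_{t-1}^2w_t^2/(w_{t-1}^2+w_t^2)$. Then

$$\langle\Psi,h_t\Psi\rangle=c_t\bigl(\|\phi_{t-1}\|^2+\|\phi_t\|^2-2\langle\phi_t,K_t\phi_{t-1}\rangle\bigr)\ge c_t\|\phi_t-K_t\phi_{t-1}\|^2 .$$

Thus $h_t\ge0$ and $h_t\Phi=0$. A singular value decomposition of $K_t$ splits the nonzero part of $h_t$ into $2\times2$ blocks of trace one, so $h_t\le I$.

Suppose that $\phi_0\perp\Omega$. We have $\|\phi_t\|\le\|\phi_0\|+\sum_{j\le t}\|\phi_j-K_j\phi_{j-1}\|$. Also $w_t^2\le\rho^2w_0^2$, and $w_t^2\le2\rho^2c_j$ for $1\le j\le t$. Cauchy–Schwarz gives

$$w_t^2\|\phi_t\|^2\le2\rho^2(L+1)\langle\Psi,H_0\Psi\rangle.$$

Summing over $t$ yields $\langle\Psi,H_0\Psi\rangle\ge\Delta\|\Psi\|^2$ on a subspace of codimension one. Since $H_0\Phi=0$, the min-max principle gives $H_0\ge\Delta$ on $\Phi^\perp$.

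The second eigenvalue of $H$ is therefore at least $\Delta$. The trial vector $\Phi$ gives the stated upper bound on $E_0$, which is at most $\Delta/4$. This proves uniqueness, the gap and the claim about invariant subspaces. It also shows that the ground state is not orthogonal to $\Phi$.

Project $(H-E_0)(\Phi+\Xi)=0$ onto $\Phi^\perp$ to obtain $\|\Xi\|\le\lambda\|P\Phi\|/(\Delta-E_0)\le\|P\Phi\|/2$. Projecting onto $\Phi$ gives

$$E_0\|\Phi\|^2=\lambda\langle P\Phi,\Phi+\Xi\rangle\ge\tfrac12\lambda\|P\Phi\|^2.$$

Finally, $\langle\Xi,H_0\Xi\rangle\le E_0\|\Phi+\Xi\|^2\le2E_0\|\Phi\|^2\le2\lambda\|P\Phi\|^2$. ∎

## Appendix B: Proofs

### 1. Proof of Theorem III.1(i)

Let $k$ be the least odd integer with $k\ge3D$, and write $\langle\cdot\rangle$ for expectation in the normalized state $\tilde\psi$. For $E\in[-1,1]$, define a polynomial of degree $(k-1)/2$ by

$$p_E(z)=\frac{\sin k\vartheta}{k\sin\vartheta},\qquad\sin^2\vartheta=\frac{z-E}2 .$$

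Let $E$ range over a grid of spacing $1/(2k^2)$ starting at $-1$.

For the largest grid point $E\le E_0$, the spectrum of $H$ satisfies $(z-E_0)p_E(z)^2\le2/k^2$. At $z=E_0$ we have $\vartheta\le\pi/(4k)$, so $p_E(E_0)\ge0.9$. Since $u^2\le1/4$, it follows that

$$\langle p_E(H)^2\rangle\ge0.6,\qquad\frac{\langle Hp_E(H)^2\rangle}{\langle p_E(H)^2\rangle}\le E_0+\frac{2u^2}{0.6\,k^2}<E_0+\frac\eta2 .$$

For every other grid point the quotient, when defined, lies in $[E_0,1]$. It thus suffices to estimate all numerators and denominators within $\eta/100$. We return the smallest quotient whose estimated denominator is at least $1/2$.

The coefficients of $p_E$ have absolute sum $2^{O(k)}$. We therefore need the moments $\langle H^j\rangle$, $j\le k$, within $\eta2^{-O(k)}$. For $x\sim\tilde\pi$, the variable $(H^j\tilde\psi)(x)/\tilde\psi(x)$ has mean $\langle H^j\rangle$ and second moment at most one. It can be computed with $O(s^j)$ queries. By Chebyshev's inequality and a union bound, $2^{O(k)}\eta^{-2}$ samples suffice. ∎

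### 2. Proof of Theorem III.1(ii)

**Step 1: A network with flat intermediate vectors.** Let $U$ be the $4\times4$ orthogonal matrix with diagonal entries $-1/2$ and off-diagonal entries $1/2$. Let $z$ be uniform among the eight vectors in $\{\pm1\}^4$ whose entries have product one. Then $Uz=z$ if $z$ is constant, and $Uz=-z$ otherwise.

A *block* has four input ports carrying $z$ and four output ports carrying $Uz$. Its distribution is invariant under negating all eight values. Since $\mathbb E\,zz^{\mathsf T}=I$, any two ports carry uniform signs with correlation at most $1/2$ in absolute value.

Take $2d$ layers, each containing $M/4$ independent blocks, where $M=4^d$. Join the output ports of each layer to the input ports of the next by an independent uniform perfect matching. Label each wire by the product of the values at its two ends. Fix a hidden sign $\tau$. Label each input port of the first layer by its value, and each output port of the last layer by $\tau$ times its value. We call these boundary labels *pins*.

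A *block query* reveals the wires of one block, including their other ends and labels, and its pins if it has any. No other port values are revealed.

The pins define two diagonal sign matrices. The labeled matchings define signed permutation matrices, and each layer defines a direct sum of copies of $U$. In order, these are $4d+1$ orthogonal matrices with at most four nonzero entries per row and column. They map the all-ones vector $\mathbf 1$ to $\tau\mathbf 1$, and every intermediate vector has entries $\pm1$.

**Step 2: Distant pins have little influence.** Consider a tree of blocks with prescribed wire labels and pins, and an unused port of one of its blocks. Regard the labels as constraints on independent block values. Let $m(\pm1)$ be the probability that all constraints hold, conditional on the value of the unused port. Define the strength of this *message* by

$$h(m)=\tfrac12\ln\frac{\max m}{\min m}\in[0,\infty],$$

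with $h=0$ if $m\equiv0$. We regard a pin itself as a message of infinite strength at distance zero. Distance is counted in blocks.

We claim that if there are $k$ pins, all at distance at least $j$ from the port, and $k^22^{-j}<1$, then

$$h(m)\le2k^22^{-j}.\tag{2}$$

If $k=0$, then $h=0$ by the negation symmetry. This covers $j=0$.

For the induction step, the other seven ports of the block receive messages $m_1,\dots,m_7$. Let their strengths be $h_i$ and their pin counts be $k_1\ge k_2\ge\cdots\ge k_7$. A port with nothing attached receives a constant message, and a wire label does not change a strength. With $z_0,\dots,z_7$ denoting the port values,

$$m(z_0)=\mathbb E\Bigl[\prod_{i=1}^7m_i(z_i)\Bigm|z_0\Bigr].$$

The factors with $i\ge2$ vary by a ratio of at most $\exp(2\sum_{i\ge2}h_i)$. By the correlation bound, $\mathbb E[m_1(z_1)\mid z_0]$ has strength at most $\operatorname{artanh}(\frac12\tanh h_1)\le\frac12\min(h_1,2)$. Hence

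$$h(m)\le\tfrac12\min(h_1,2)+\sum_{i\ge2}h_i .$$

For $i\ge2$ we have $k_i\le k/2$, so induction gives $h_i\le4k_i^22^{-j}$. For $i=1$, either induction applies or $k_1^22^{1-j}\ge1$. In both cases $\min(h_1,2)\le4k_1^22^{-j}$. Equation (2) now follows from $k_1^2+2\sum_{i\ge2}k_i^2\le k^2$.

This bound holds for every choice of labels, so it also applies to adaptively chosen queries.

**Step 3: The hidden sign is hard to find.** Fix a deterministic algorithm making $q\le2^{d/4}$ block queries. It sees at most $8q$ wires and $9q$ blocks. Conditional on everything revealed, the remaining matchings are uniform. Each new wire therefore ends at an already seen block with probability at most $36q/(M-8q)$. The revealed graph is thus a forest with probability $1-o(1)$ as $d\to\infty$.

Fix a transcript whose graph is a forest. Its probability is a factor for the matchings, independent of $\tau$, times the probability $Z_\tau$ that the block values satisfy all revealed labels. There are at most $4q$ pins and at most $4q$ wires between layers $d$ and $d+1$.

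Remove these middle wires one at a time. Each is at distance at least $d$ from every pin. By Eq. (2), the messages at its ends have strength at most $h_*=32q^22^{-d}$. Removing its constraint therefore multiplies $Z_\tau$ by a factor between $2e^{-2h_*}$ and $2e^{2h_*}$.

After all removals, the probability is independent of $\tau$, as one sees by negating every block value in layers $d+1,\dots,2d$. Thus $Z_+$ and $Z_-$ agree within a factor

$$e^{16qh_*}=\exp(512q^32^{-d})=1+o(1).$$

The two transcript distributions have total variation distance $o(1)$. Averaging over random choices shows that no randomized algorithm determines $\tau$ with $2^{d/4}$ queries.

**Step 4: The Hamiltonian.** Pad the sequence of Step 1 with identities to length $T$, the least power of two that is at least $4d+1$. Add a control qubit, and let $\Omega$ be the uniform unit vector in $\mathbb R^{2M}$. Apply Lemma A.1 with $L=4T-1$, $\varepsilon=u/8$, and the following choices.

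- The weights are $w_t=1$ for $t<2T$ and $w_t=\varepsilon$ otherwise. Thus $\rho=1$ and $\lambda=1/(128T^2)$.
- Steps $2T,\dots,3T-1$ apply the network conditional on the control qubit. All other steps are identities.
- $P=\sum_{t\ge3T}|t\rangle\langle t|\otimes|-\rangle\langle-|_{\rm control}$.
- $H_{\rm in}=|0\rangle\langle0|\otimes\mathcal L$. Here $\mathcal L$ is the Laplacian of a fixed bounded-degree expander on $2M$ vertices, scaled by a constant to have gap at least one.

Every $\Omega_t$ has entries $\pm(2M)^{-1/2}$. For $t\ge3T$, the control qubit is in the state $(|0\rangle+\tau|1\rangle)/\sqrt2$. Hence $\|P\Phi\|^2$ is $0$ or $T\varepsilon^2$, while $\|\Phi\|^2\le4T$. It follows that

$$E_0=0\quad(\tau=1),\qquad E_0\ge\frac{\varepsilon^2}{1024\,T^2}\quad(\tau=-1).\tag{3}$$

**Step 5: Every amplitude rounds to one.** The span of the vectors $|t\rangle\otimes\Omega_t$ is invariant. The ground state is therefore $\sum_t(w_t+\xi_t)|t\rangle\otimes\Omega_t$. Lemma A.1 gives

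$$\sum_t\xi_t^2\le\frac{T\varepsilon^2}4,\qquad\sum_{t\ne2T}(\xi_t-\xi_{t-1})^2\le\frac{\varepsilon^2}{32T}.$$

In each half of the clock, some $|\xi_t|$ is at most $\varepsilon/\sqrt8$. By Cauchy–Schwarz, $\xi$ varies by at most $\varepsilon/4$ within that half. So $|\xi_t|\le\varepsilon$ for all $t$.

Apply a Hadamard transformation to each pair of clock states $|t\rangle,|t+2T\rangle$, for $t<2T$. Since $\Omega_t=\Omega$ in the first half, every amplitude becomes a common constant times

$$1+\xi_t\pm(\varepsilon+\xi_{t+2T}).$$

This is within $3\varepsilon<u/2$ of one. With this normalization, $\tilde\psi\equiv1$, and amplitude queries and samples reveal nothing.

The transformed Hamiltonian has bounded sparsity and norm, and we divide it by a constant to obtain $\|H\|\le1$. A row query costs $O(1)$ block queries. Take $d=\lfloor c'D\rfloor$ for a sufficiently small constant $c'$. Then the rescaled energies in Eq. (3) differ by more than $2\eta$, so an estimate of $E_0$ determines $\tau$. Also $N=2d+1+\log_2(4T)=O(D)$, and the gap is $\Omega(D^{-2})$. Step 3 completes the proof. ∎

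### 3. Proof of Theorem III.2

For a vector $\Psi$ on $m$ qubits, define the norm $\operatorname{pk}(\Psi)=2^{m/2}\max_x|\Psi(x)|$. It is multiplicative under tensor products and invariant under permutations of the qubits.

**Step 1: A flat encoding.** Choose a uniform polynomial of degree less than $2n$ over $\mathbb F_{2^n}$. Its coefficients form the *seed*. Let $f(v)=\pm1$ according to the first bit of its value at $v$. These signs are uniform and $2n$-wise independent.

Let $|f\rangle=2^{-n/2}\sum_vf(v)|v\rangle$. On two $n$-qubit registers $a$ and $v$, let $C$ apply a CNOT from each $a_j$ to $v_j$, followed by a Hadamard gate on each $a_j$. The isometry $J_f\chi=C(\chi\otimes|f\rangle)$ satisfies

$$(J_f\chi)(a,v)=2^{-n}\sum_y(-1)^{a\cdot y}f(v\oplus y)\chi(y).$$

For fixed $\chi$, the sum has the same $2n$-th moment as with fully independent signs. That moment is at most $(2n-1)!!\,\|\chi\|^{2n}\le n^n\|\chi\|^{2n}$. Markov's inequality and a union bound over the $4^n$ entries give

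$$\Pr\bigl[\operatorname{pk}(J_f\chi)>4\sqrt n\,\|\chi\|\bigr]\le4^{-n}.\tag{4}$$

For an operator $G$ on $n$ qubits, put $\hat G=C(G\otimes I)C^{\mathsf T}$. Then $\hat GJ_f=J_fG$, and $\hat G$ does not depend on $f$. We have $\hat Z_j=X_{a_j}$ and $\hat X_j=Z_{a_j}X_{v_j}$. Encoded one-qubit gates thus act on at most two qubits, and an encoded CNOT acts on three.

**Step 2: The sequence of operators.** Start with the registers $a$ and $v$, and polynomially many work qubits, all in $|+\rangle$. Apply three stages.

*Preparation.* Take a reversible circuit that loads the seed into zeroed work qubits, computes the bit defining $f(v)$, applies $Z$ to that bit, and uncomputes. It uses $v$ only as a control. Conjugate each gate by Hadamard gates on the work qubits. Every intermediate state is then a signed sum over $v$ of $|+\rangle^{\otimes n}|v\rangle$ times a Hadamard-transformed basis state, so it has $\operatorname{pk}=1$. The final state is $J_f|0^n\rangle$, with all work qubits in $|+\rangle$. The seed only determines whether certain one-qubit gates are replaced by identities.

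*Filtering.* For $j=1,\dots,n$, apply the encoded projector onto $y_j=0$, which is $|+\rangle\langle+|_{a_j}$. These projectors leave the current state unchanged.

*Computation.* Let $\Pi$ project the output qubit of $V$ onto rejection. Apply the encoded gates of $V$, then the encoding of $I-2\Pi$, and then the encoded gates of $V^{\mathsf T}$. The final logical state is

$$(1-2p)|0^n\rangle+\chi_\perp,\qquad\|\chi_\perp\|=2\sqrt{p(1-p)}.\tag{5}$$

**Step 3: The lattice Hamiltonian.** We use the layout of Ref. [20]. Insert adjacent swaps so that each operator acts on at most three consecutive qubits. Place the whole register in the first column of a grid of qubits, all initialized to $|+\rangle$. This initial state is $\Omega$.

Round $r$ first moves down column $r$, taking one step per site. One of these steps applies the $r$-th operator at its location, and the others do nothing. The round then moves up the column, swapping each qubit with its neighbor in column $r+1$. Let $K_1,\dots,K_L$ be all these steps. Their number and locations do not depend on the seed, and $L=\mathrm{poly}(n)$.

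Give each step a clock qubit at its site. Encode time $t$ as $|1^t0^{L-t}\rangle$, and penalize $01$ on each consecutive pair of clock qubits. In $h_t$, represent the times $t-1$ and $t$ by $100$ and $110$ on clock qubits $t-1,t,t+1$, omitting nonexistent qubits at the ends.

For each grid qubit $i$, let $t_i$ be the first step that acts on it, counting the optional seed gates as always present. Set

$$H_{\rm in}=\sum_i|0\rangle\langle0|_{\text{clock }t_i}\otimes|-\rangle\langle-|_i .$$

On legal clock states this satisfies the hypotheses of Appendix A. Let $t_*$ be a time after $V$ and before $I-2\Pi$, chosen just before the step that applies the latter. Set $P=|t_*\rangle\langle t_*|\otimes\hat\Pi$, where two adjacent clock qubits detect $t_*$. Choose

$$w_0=1,\qquad w_1=\dots=w_{L-1}=\kappa=\frac{\varepsilon}{8n^2L},\qquad w_L=\varepsilon .$$

The result is a lattice Hamiltonian. All its terms are positive semidefinite and preserve the legal clock space. On the orthogonal complement the energy is at least one.

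Lemma A.1 therefore applies, with $\rho=8n^2L$, $\|P\Phi\|^2=\kappa^2p$ and $1\le\|\Phi\|^2\le2$. It gives the gap and the energy bounds in (a), with $\beta=\lambda/\rho^2$.

**Step 4: Coordinates that do not depend on the seed.** For each time $t$, define a space $\mathcal D_t$ and an isometry $\iota_t$ into the state space of the grid.

- Before filtering, $\mathcal D_t=\mathbb R|0^n\rangle$ and $\iota_t|0^n\rangle=\Omega_t$.
- After exactly $j\ge1$ filters, $\mathcal D_t$ is spanned by the $|y\rangle$ with $y_{j+1}=\dots=y_n=0$. The vector $\iota_t\chi$ is $J_f\chi$ at the current positions of $a$ and $v$, with every other qubit in $|+\rangle$.

In particular, $\mathcal D_t=\mathbb R^{2^n}$ throughout the computation stage. There are maps $k_t$, independent of the seed, such that

$$K_t\iota_{t-1}=\iota_tk_t,\qquad K_t^{\mathsf T}\iota_t=\iota_{t-1}k_t^{\mathsf T}.$$

For preparation, idle and swap steps, $k_t$ is the identity. For a computation step it is the logical gate. For a filter it is the inclusion $\mathcal D_{t-1}\subset\mathcal D_t$, whose transpose is the corresponding projection.

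Let $\mathcal S=\bigoplus_t|t\rangle\otimes\iota_t\mathcal D_t$. The identities above show that each $h_t$ preserves $\mathcal S$. The projector $P$ acts in these coordinates as $|t_*\rangle\langle t_*|\otimes\Pi$. The operator $H_{\rm in}$ vanishes on $\mathcal S$. Indeed, an untouched qubit outside the register is in $|+\rangle$, and untouched register qubits occur only in the first round, where $\iota_t\mathcal D_t=\mathbb R\Omega_t$.

Thus $\mathcal S$ is invariant and contains $\Phi$. In these coordinates, neither $H|_{\mathcal S}$ nor $\Phi$ depends on the seed. By Lemma A.1,

$$\Phi+\Xi=\sum_t|t\rangle\otimes\iota_t\chi_t,$$

where the vectors $\chi_t$ and the energy $E_0$ are independent of the seed.

**Step 5: The entrywise bound.** Define $\chi_t'$ by subtracting $|0^n\rangle$ from $\chi_0$ and $(1-2p)\varepsilon|0^n\rangle$ from $\chi_L$, leaving the other vectors unchanged. Equation (5) and $\|\Xi\|\le\kappa/2$ give

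$$\sum_t\|\chi_t'\|\le(L-1)\kappa+\tfrac12\kappa\sqrt{L+1}+2\varepsilon\sqrt{p(1-p)}\le2L\kappa+2\varepsilon\sqrt{p(1-p)} .$$

Since these vectors are independent of the seed, Eq. (4) applies. With probability at least $1-(L+1)4^{-n}\ge1-2^{-n}$, we have $\operatorname{pk}(\iota_t\chi_t')\le4\sqrt n\|\chi_t'\|$ for every $t$. Before filtering, this holds deterministically.

Finally, conjugate $H$ by a Hadamard gate on each clock qubit. This preserves locality and gives every legal clock state $\operatorname{pk}=1$. Multiply the ground state by $2^{N/2}$. The term subtracted at time $0$ becomes the constant function $1$. The term subtracted at time $L$ becomes $(1-2p)\varepsilon g(x)$, where

$$g(x)=f(v)\,(-1)^{\text{sum of the clock bits of }x}$$

and $v$ is read at its final position. This function is balanced. By the triangle inequality, the remainder is everywhere at most $4\sqrt n\sum_t\|\chi_t'\|$, which proves Eq. (1). ∎

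### 4. Proofs of Corollaries III.3 and III.4

*Proof of Corollary III.3.* The algorithm in (i) follows from Theorem III.1(i), because $s=O(N)$ and $D=O(1)$.

For hardness, amplify a BQP circuit until $\min(p,1-p)\le n^{-4}$, where $n$ bounds its size. Apply Theorem III.2 with $\varepsilon=u/4$. Let $\tau=\pm1$ encode the answer. With probability at least $1-2^{-n}$,

$$\psi(x)=1+\tau\varepsilon g(x)+O(\varepsilon/n)$$

uniformly in $x$. For large $n$, this gives $\tilde\psi\equiv1$, so the reduction can answer amplitude and sample queries itself.

For (i), enlarge the system to $N$ spins, giving each new spin the term $|-\rangle\langle-|/N$. The ground state acquires factors $|+\rangle$, and the norm remains $\mathrm{poly}(n)$. After rescaling to $\|H\|\le1$, the energies for the two answers are separated by

$$u^2/\mathrm{poly}(n)\ge\eta N^{2ac}/\mathrm{poly}(n).$$

Taking $N$ to be a sufficiently large power of $n$ makes this exceed $2\eta$. Here $N$ can be chosen before $b$, since the polynomial does not depend on $\varepsilon$.

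For (ii), put $\gamma=\varepsilon/(1+\varepsilon^2)$. Since $g$ is balanced,

$$\pi(g=1)=\tfrac12+\tau\gamma+O(\varepsilon/n),\qquad\|\tilde\pi-\pi\|_{\rm TV}=\gamma+O(\varepsilon/n).$$

The assumed sampler would satisfy $\tau\,(\nu(g=1)-\frac12)\ge c\gamma-O(\varepsilon/n)$. Then $O((c\varepsilon)^{-2})$ samples would determine $\tau$. ∎

*Proof of Corollary III.4.* Amplify a QCMA verifier to error at most $n^{-5}$. Let $V_z$ load the witness $z$ with optional NOT gates and run the verifier. Apply Theorem III.2 with an inverse-polynomial $\varepsilon$, using the same layout for every $z$. Write $H_{z,\omega}$ for the result with seed $\omega$, and set

$$H'=\sum_{z,\omega}|z,\omega\rangle\langle z,\omega|\otimes H_{z,\omega}.$$

Each term depends on at most one bit of $(z,\omega)$, and such a term acts on at most five other qubits. So $H'$ is six-local and can be constructed deterministically.

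Its ground-state energy is at most $\beta\varepsilon^2n^{-5}$ in a yes-instance and at least $\beta\varepsilon^2/8$ in a no-instance. In a yes-instance, choose $z$ minimizing the energy. By part (a), its rejection probability is at most $4n^{-5}\le n^{-4}$.

The energy is independent of $\omega$, so we may choose a seed for which Eq. (1) holds. The resulting ground state $|z,\omega\rangle\otimes\psi$ agrees with a multiple of $|z,\omega\rangle\otimes|+\rangle^{\otimes N}$ within a factor $1\pm2\varepsilon$ in every amplitude. This product state is the required guide. ∎

### 5. Proof of Theorem IV.1

Assume $\eta\le1$. Dividing $H$ and $\eta$ by $s$, we may assume that every absolute row sum of $H$ is at most one. Put

$$t=2N+2,\qquad F=\frac{128R^{16}s^4t^2}{\eta^5},\qquad\theta=\frac\eta{2R^4F},\qquad G=\frac{\eta^2F}{4R^6t}.$$

For a set $S$, let $S_0=S$ and $S_{j+1}=\bigcup_{x\in S_j}\mathcal N(x)$. Write $\psi_S$ for the restriction of $\psi$ to $S$, and $W(S)=\sum_{x\in S}|\tilde\psi(x)|$.

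**Step 1: The algorithm.** Begin with the root $x=x_0$.

1. Set $m=|\tilde\psi(x)|$ and $S=\{x\}$. While $W(S)<Fm$ and some $y\in S_1\setminus S$ has $|\tilde\psi(y)|>\theta m$, add the first such $y$ to $S$.
2. Read $\tilde\psi$ on $S_4$. If some value exceeds $2m$ in modulus, restart with that configuration as the root.
3. If $W(S)<Fm$, return the lowest eigenvalue of the submatrix of $H$ on $S$, computed within $\eta/2$.
4. Otherwise, choose $j\in\{2,3\}$ with $W(S_{j+1})\le G\,W(S_j)$. Let $\phi$ equal $\operatorname{sgn}\tilde\psi$ on $S_j$ and zero elsewhere. Return $\langle\phi,H\tilde\psi\rangle/W(S_j)$.

There are at most $\ell+2\log_2R$ restarts, and always $|S|\le2F/\theta$. The running time is therefore polynomial.

The index in line 4 exists. Otherwise $W(S_4)>G^2Fm$, whereas line 2 ensures

$$W(S_4)\le2ms^4|S|\le8R^4s^4F^2m/\eta=G^2Fm .$$

**Step 2: Diagonalization is accurate.** In line 3, we have $|\psi|\le R\theta m$ on $S_1\setminus S$, while $\|\psi_S\|_1\le RFm$ and $\|\psi_S\|_2\ge m/R$. The eigenvalue equation gives

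$$\frac{\langle\psi_S,(H-E_0)\psi_S\rangle}{\|\psi_S\|_2^2}=-\frac{\langle\psi_S,H\psi_{S^c}\rangle}{\|\psi_S\|_2^2}\le R^4F\theta=\frac\eta2 .$$

By the variational principle, the lowest eigenvalue of the submatrix lies in $[E_0,E_0+\eta/2]$.

**Step 3: A martingale for the averaging error.** Fix a root $x$ with $\psi(x)\ne0$ and an index $j\in\{2,3\}$. Let $S$ be the set produced by line 1 from this root, and define $\phi$ as in line 4. Put $c=(H-E_0)\phi$. Then $|c(y)|\le2$, and $\langle c,\psi\rangle=0$ gives

$$\mathcal M:=\langle\phi,(H-E_0)\tilde\psi\rangle=\sum_{y\in S_{j+1}}c(y)\bigl(\tilde\psi(y)-\psi(y)\bigr).$$

Reveal first the values read in line 1, in their order of first use, and then the remaining values in $S_{j+1}$.

Every $y$ read in line 1 belongs to the final set $S_1$, so $\mathcal N(y)\subseteq S_j$. Since $\operatorname{sgn}\tilde\psi=\operatorname{sgn}\psi$, its coefficient is the deterministic number $((H-E_0)\operatorname{sgn}\psi)(y)$. Once line 1 ends, $S$ is known, and so are all the remaining coefficients. Each configuration and its coefficient are thus determined before its value is revealed. The partial sums form a martingale.

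The increment at $y$ lies in an interval of length at most $2R|\psi(y)|$. By Hoeffding's lemma, a centered variable in an interval of length $l$ has moment generating function at most $e^{\alpha^2l^2/8}$ at $\alpha$. Apply this conditionally, and then apply Markov's inequality to the resulting exponential supermartingale. For any fixed $\alpha>0$, we obtain

$$|\mathcal M|\le\frac{\alpha R^2}2\|\psi_{S_{j+1}}\|_2^2+\frac t\alpha\tag{6}$$

with probability at least $1-2e^{-t}$.

Choose $\alpha=2Rt/(\eta F|\psi(x)|)$. A union bound shows that Eq. (6) holds for all roots and both indices, except with probability $4\cdot2^Ne^{-t}\le2^{-N}$. In particular, it holds for the root and index selected by the algorithm.

**Step 4: Conclusion.** In line 4, we have $W(S_j)\ge Fm$ and $m/R\le|\psi(x)|\le Rm$. Hence

$$\frac t\alpha\le\frac{\eta Fm}2\le\frac\eta2W(S_j).$$

Also $\|\psi_{S_{j+1}}\|_2^2\le2R^2m\,W(S_{j+1})\le2R^2mG\,W(S_j)$. The first term of Eq. (6) is therefore at most

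$$\frac{2R^6tG}{\eta F}\,W(S_j)=\frac\eta2W(S_j).$$

Since $\langle\phi,\tilde\psi\rangle=W(S_j)$, the output differs from $E_0$ by $|\mathcal M|/W(S_j)\le\eta$. ∎

### 6. Proof of Corollary IV.2

Clip each $\delta(x)$ to $[-2A,2A]$. The clipped amplitudes are independent, and their mean is a common positive multiple of $\psi$. They satisfy Theorem IV.1 with $R=e^{2A}$.

The algorithm reads at most $Q_0R^C$ of them, where $C$ is an absolute constant and $1\le Q_0\le\mathrm{poly}(N,s,\ell,1/\eta)$. Run it on the unclipped amplitudes with the same time limit. Each newly read value is independent of the past, so the two runs differ with probability at most

$$2Q_0\exp\bigl(2CA-2A^2/\sigma^2\bigr).$$

For $A=(C+1)\sigma^2+\ln(10Q_0)$, this is at most $1/50$. The total failure probability is below $1/3$ for $N\ge2$, and the running time is as claimed. The case $N=1$ is solved directly. ∎

## References

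[1] G. Carleo and M. Troyer, Science **355**, 602 (2017).

[2] M. Solinas, A. Valenti, N. Bou-Rabee and R. Wiersema, *Neural Quantum States in Mixed Precision*, arXiv:2601.20782.

[3] S. Bravyi, *Monte Carlo simulation of stoquastic Hamiltonians*, Quantum Inf. Comput. **15**, 1122 (2015).

[4] J. Jiang, *Local Hamiltonian Problem with succinct ground state is MA-complete*, arXiv:2309.10155.

[5] G. O. Roberts, J. S. Rosenthal and P. O. Schwartz, J. Appl. Probab. **35**, 1 (1998).

[6] S. Gharibian and F. Le Gall, *Dequantizing the quantum singular value transformation*, STOC 2022.

[7] J. Kuczyński and H. Woźniakowski, SIAM J. Matrix Anal. Appl. **13**, 1094 (1992).

[8] C. Cade, M. Folkertsma, S. Gharibian, R. Hayakawa, F. Le Gall, T. Morimae and J. Weggemans, *Improved hardness results for the guided local Hamiltonian problem*, ICALP 2023.

[9] G. Waite, K. Lin, S. J. Elman and M. J. Bremner, *Physically-Motivated Guiding States for Local Hamiltonians*, arXiv:2509.25815.

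[10] J. Weggemans, M. Folkertsma and C. Cade, *Guidable local Hamiltonian problems with implications to heuristic ansatz state preparation and the quantum PCP conjecture*, TQC 2024.

[11] S. Bravyi, G. Carleo, D. Gosset and Y. Liu, Quantum **7**, 1173 (2023).

[12] G. Waite and K. Lin, *On the Complexity of the Succinct State Local Hamiltonian Problem*, arXiv:2509.25821.

[13] A. Montanaro and C. Shao, *Quantum and classical query complexities of functions of matrices*, STOC 2024.

[14] Y. Hamoudi, Y. Le Borgne and S. Teganahally Sridhara, *Dequantization Barriers for Guided Stoquastic Hamiltonians*, arXiv:2602.23183.

[15] U. Girish and R. A. Servedio, *Forrelation is Extremally Hard*, arXiv:2508.02514.

[16] A. M. Childs, R. Cleve, E. Deotto, E. Farhi, S. Gutmann and D. A. Spielman, *Exponential algorithmic speedup by a quantum walk*, STOC 2003.

[17] W. Evans, C. Kenyon, Y. Peres and L. J. Schulman, Ann. Appl. Probab. **10**, 410 (2000).

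[18] A. Yu. Kitaev, A. H. Shen and M. N. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[19] J. Bausch and E. Crosson, Quantum **2**, 94 (2018).

[20] R. Oliveira and B. M. Terhal, Quantum Inf. Comput. **8**, 900 (2008).

[21] N. Ailon and B. Chazelle, SIAM J. Comput. **39**, 302 (2009).

[22] G. H. Booth, A. J. W. Thom and A. Alavi, J. Chem. Phys. **131**, 054106 (2009).

[23] Z. E. Chin, M. Motta, J. Robledo Moreno, A. Mezzacapo, I. L. Chuang and W. Kirby, *Polynomial-time exact diagonalization via sparse guided eigenwalks*, arXiv:2606.23967.

[24] Y. Shi, Quantum Inf. Comput. **3**, 84 (2003).

[25] M. Croci, M. Fasi, N. J. Higham, T. Mary and M. Mikaitis, R. Soc. Open Sci. **9**, 211631 (2022).
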